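# Relative-Error Approximating Representations of Polylogarithmic Size for Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study summaries of a numerical database from which the support of a function, that is its sum over all records, can be recovered within $\varepsilon$ times its own absolute support. For a loss function this is a relative error, which stays meaningful when a model fits almost exactly. Fix a family of functions that is jointly analytic in attributes and parameters, both ranging over compact sets. We prove that every database has such a summary, valid for the whole family and consisting of polylogarithmically many weighted records in $1/\varepsilon$. If the functions are sums of terms in at most $r$ attributes, $O(\log^r(1/\varepsilon))$ records suffice. For analytic least squares models this gives $O(\log(1/\varepsilon))$ records with one predictor, and $O(\log^2(1/\varepsilon))$ records for additive models with any fixed number of predictors. These exponents are optimal in the worst case. The main tool is a Taylor theorem with relative error, which uses a bounded number of data-dependent centres. For nonnegative families the summary can be maintained in one pass over $N$ records, with $\log(N/\varepsilon)$ in place of $\log(1/\varepsilon)$. The constants depend on the family alone but are not explicit in general, and we bound size, not running time.

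## 1 Introduction and notation

Jaroszewicz and Korzeń [12] proposed to fit nonlinear models to a large database through an *approximating representation*. They store the supports of monomials, called polynomial itemsets, and combine them with Taylor coefficients to estimate the support of a loss function. They left open how the error of this estimate affects regression and curve fitting.

The difficulty is that their error is additive. It has to be pushed below the residual of the best model, which depends on the data and may be zero. One of their regressions has a root mean square error of $3.1\cdot10^9$, against $0.033$ on the full data, because the approximated normal matrix is ill-conditioned. Later methods that exploit smoothness also have additive guarantees. These include polynomial sufficient statistics [11], empirical interpolation [10] and low-rank approximation of analytic kernels [18].

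Relative error is the usual aim in the theory of coresets. If the losses span a finite-dimensional space, Carathéodory's theorem gives an exact summary [14], but this already excludes the model $be^{cX}$. The general method is sensitivity sampling [7, 13]. Even when the total sensitivity is bounded, its sample size is of order $\varepsilon^{-2}$. It has been applied to near-convex losses [17] and to sine fitting [15], and related sampling handles single index models with an additional additive term [9]. Unlike ours, those results have explicit constants and allow some nonsmooth functions or growing parameter ranges.

We show that for every fixed analytic family, relative error and exponential convergence can be had together. The number of records needed for relative error $\varepsilon$ is at most a constant times the number of independent Taylor coefficients of order $O(\log(1/\varepsilon))$ (Theorem 2.5). The bound does not involve the size of the database, its conditioning or the quality of the fit. To our knowledge, no bound polylogarithmic in $1/\varepsilon$ was known in this generality.

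The proof rests on a Taylor theorem whose remainder is measured against the absolute support (Theorems 3.2 and 3.3). We then determine the optimal worst-case size for analytic least squares (Theorems 4.1 and 4.2) and treat data streams (Theorem 5.1).

A *database* $D$ is a finite list of records $t$ in a compact set $K\subset\mathbb R^n$, with weights $\mu_t>0$. In an ordinary table all weights equal 1. As in [12], the *support* and the *absolute support* of $f$ are

$$\operatorname{supp}_D(f)=\sum_{t\in D}\mu_tf(t),\qquad \operatorname{supp}_D(|f|)=\sum_{t\in D}\mu_t|f(t)|.$$

We use multi-index notation $x^{\alpha}$, $|\alpha|$, $\partial^{\alpha}$. A function *vanishes to order $q$* at $p$ if all its derivatives with $|\alpha|<q$ are zero there. Throughout, $0<\varepsilon\le 1/2$. Constants, including those in $O(\cdot)$, may depend on the family of functions and on its domains. They never depend on $D$, $q$ or $\varepsilon$.

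## 2 Analytic families, relative representations

In this section we define the summaries, give the algorithm that builds them and state the main theorem.

**Definition 2.1.** An *analytic family* is a collection of real functions $f_w=F(w,\cdot)$ on $K$, indexed by a compact set $W\subset\mathbb R^k$, such that $F$ is holomorphic on a complex neighbourhood of $W\times K$. □

We fix finite unions of open balls $\Omega^*\supset W$ in $\mathbb C^k$ and $\Omega\supset K$ in $\mathbb C^n$ such that $F$ is holomorphic near the closure of $\Omega^*\times\Omega$. We exclude the trivial case in which $F=0$ on $W\times K$.

**Definition 2.2.** A *relative $\varepsilon$-representation* of $D$ is a database $D'$, made of records of $D$ with new weights, such that

$$|\operatorname{supp}_{D'}(f_w)-\operatorname{supp}_D(f_w)|\le\varepsilon\operatorname{supp}_D(|f_w|)\qquad\text{for all }w\in W.\quad\square$$

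For a nonnegative family this says that every support is preserved within a factor $1\pm\varepsilon$.

**Definition 2.3.** Let

$$J(q)=\max_{p\in\Omega}\ \dim\operatorname{span}\{(\partial^\alpha f_w(p))_{|\alpha|<q}:w\in W\},$$

and let $J^*(q)$ be the same quantity with attributes and parameters exchanged. The *Taylor dimension* of the family is $d(q)=\min\{J(q),J^*(q)\}$. □

Clearly $1\le d(q)\le q^{\min(n,k)}$. Suppose that $F$ is a sum of analytic terms, each involving at most $r\le n$ attributes. Derivatives involving more than $r$ attributes then vanish. So $d(q)$ is at most the number of polynomial itemsets of length at most $r$ and degree below $q$, and

$$d(q)\le\binom nr q^r.\tag{2.1}$$

The supports of these itemsets do not themselves yield any relative guarantee, whatever estimator is applied to them.

**Proposition 2.4.** *For every finite collection of polynomial itemsets in $X,Y$ there are two ordinary tables of equal size in $(0,1/2)^2$ that give them the same supports, while $(Y-e^X/4)^2$ has support zero in one table and positive support in the other.*

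*Proof.* Let $\psi:\mathbb R^2\to\mathbb R^m$ list the nonconstant itemsets, and put $\gamma(x)=\psi(x,e^x/4)$. The functions $x^ie^{jx}$ are linearly independent, hence so are the components of $\gamma'$. Choose $x_1,\dots,x_m\in(0,1/2)$ for which the vectors $\gamma'(x_i)$ are independent. The map $(x_1,\dots,x_m)\mapsto\sum_i\gamma(x_i)$ is then locally invertible. The first table consists of these $m$ points of the curve $Y=e^X/4$ and one further point of it. To get the second, move the further point slightly off the curve and restore the supports by sliding the others along it. ∎

The algorithm is given in Figure 1. It divides each function by its absolute support and each record by its sensitivity [13]. It then runs Gaussian elimination on the resulting matrix, as in cross approximation [1], and preserves the supports of the pivot functions exactly.

```
Input:  database D, family (f_w), accuracy ε
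Output: a relative ε-representation of D

1: W+ ← {w : supp_D(|f_w|) > 0}; if W+ is empty, return no records
2: u(t) ← sup over w in W+ of |f_w(t)| / supp_D(|f_w|)
3: discard records with u(t) = 0; U ← supp_D(u); δ ← ε/(2U)
4: A(w,t) ← f_w(t) / (supp_D(|f_w|) u(t)) for w in W+
5: R ← A; P ← ∅
6: while some (w',t') has |R(w',t')| > δ do
7:     P ← P ∪ {w'}
8:     R(w,t) ← R(w,t) − R(w,t') R(w',t) / R(w',t') for all w,t
9: return at most |P|+1 records, with positive weights, that
   preserve the supports of u and of all f_w with w in P
```

Figure 1: The `RelCross` algorithm

Step 9 is possible by Carathéodory's theorem for cones. Steps 2 and 6 are global searches over $W$, which we treat as given operations.

**Theorem 2.5.** *For every analytic family there is a constant $C$ such that, for every database and every $\varepsilon$, `RelCross` returns a relative $\varepsilon$-representation with at most*

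$$C\,d\big(\lceil C\ln(1/\varepsilon)\rceil\big)$$

*records. In particular, if $F$ is a sum of analytic terms in at most $r$ attributes each, the number of records is $O(\log^r(1/\varepsilon))$.*

The proof is at the end of the next section.

## 3 Taylor expansions with relative error

The scaling factors in step 4 can be arbitrarily large, so an ordinary bound on a Taylor remainder says nothing about the matrix $A$. We need estimates that hold under every rescaling. A preparatory lemma reduces any number of scaled functions to a bounded number.

**Lemma 3.1.** *There is an integer $M$ with the following property. From any finite list $f_1,\dots,f_N$ of scalar multiples of members of the family one can select $g_1,\dots,g_M$, with repetitions allowed, such that $\max_i|f_i|\le M\max_j|g_j|$ on $\Omega$.*

The proof is in Appendix A. The next theorem is the central step.

**Theorem 3.2.** *There is an integer $C_0$ with the following property. Let $g_1,\dots,g_M$ be scalar multiples of members of the family, and let $g=\max_j|g_j|$. Then there are at most $C_0$ points of $\Omega$, called centres, such that for every $q\ge1$ and every holomorphic $h$ on $\Omega$,*

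$$\left.\begin{array}{l}|h|\le g\text{ on }\Omega,\\ h\text{ vanishes to order }q\text{ at the centres}\end{array}\right\}\ \Longrightarrow\ |h|\le C_0\,2^{-q}g\ \text{ on }K.$$

For constant $g$ this follows from the Schwarz lemma. The point is that the gain $2^{-q}$ persists where $g$ is arbitrarily small compared with its maximum. The proof is in Appendix B.

As a first consequence we obtain a relative counterpart of the Taylor formula for supports in [12, Theorem 3.2].

**Theorem 3.3.** *For every database $D$ and every $\tau>0$ there are at most $C_0$ centres $p_i\in\Omega$ such that, for every $q\ge 1$, there are complex numbers $c_{i\alpha}$ with*

$$\Big|\operatorname{supp}_D(f_w)-\sum_i\sum_{|\alpha|<q}c_{i\alpha}\,\partial^\alpha f_w(p_i)\Big|\le C_0M^2\,2^{-q}\big(\operatorname{supp}_D(|f_w|)+\tau\big)$$

*for all $w\in W$. The constants do not depend on $\tau$.*

*Proof.* The function $a(w)=(\operatorname{supp}_D(|f_w|)+\tau)^{-1}$ is continuous. Apply Lemma 3.1 to the functions $a(w)f_w$, for longer and longer initial segments of a dense sequence in $W$. The selected parameters converge along a subsequence to some $w_1,\dots,w_M$. With $g=\max_j a(w_j)|f_{w_j}|$ we get $a(w)|f_w|\le Mg$ on $\Omega$ for all $w$. Also $\operatorname{supp}_D(g)\le M$.

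Take the centres given by Theorem 3.2. Let $V$ be the space of holomorphic functions on $\Omega$ for which $\|h\|=\inf\{\lambda\ge0:|h|\le\lambda g\}$ is finite. Let $V_0$ consist of those that vanish to order $q$ at the centres. On $V_0$ the functional $\operatorname{supp}_D$ has norm at most $C_0M2^{-q}$. By the Hahn–Banach theorem it has an extension $\rho$ to $V$ with the same norm.

The difference $\operatorname{supp}_D-\rho$ vanishes on $V_0$, so it is a linear combination of the functionals $h\mapsto\partial^\alpha h(p_i)$. The remainder in the formula is $\rho(f_w)$, and $\|f_w\|\le M/a(w)$. ∎

**Example 3.4.** The centres have to depend on the data. Take $f_{b,c}=(Y-e^{bX}-c)^2$ with $|b|\le1$ and $|c|\le3$, and fix $q$ and finitely many centres. Let $D$ be the single record $(x_0,0)$, where $x_0\in(0,1)$ is not the $X$-coordinate of a centre. The support is $L=(c+e^{bx_0})^2$.

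Every formula of the above kind has the form $A(b)+B(b)c+\kappa c^2$. Here $B$ is an exponential polynomial whose exponents are $0$ or $X$-coordinates of centres. These formulas form a finite-dimensional space. If error $(L+\tau)/2$ were attainable for every $\tau$, error $L/2$ would therefore be attainable too. That forces the formula to equal $\kappa L$ with $\kappa\ne0$. Then $B(b)=2\kappa e^{bx_0}$, which is impossible. ∎

The second consequence is a determinant bound in the manner of Bombieri and Pila [3], but one that survives all row and column scalings.

**Corollary 3.5.** *There is an integer $C_1$ with the following property. Let $q\ge1$ and $m=2C_1d(q)$. If $A_{ij}=a_ib_jF(w_i,x_j)$ is an $m\times m$ matrix with $w_i\in W$, $x_j\in K$ and all $|A_{ij}|\le1$, then*

$$|\det A|\le(C_1m^22^{-q})^{m/2}.$$

*Proof.* After transposing and exchanging attributes with parameters if necessary, we may assume that $d(q)=J(q)$. Choose $C_1\ge C_0M$, for the constants of both arrangements. Apply Lemma 3.1 to $f_i=a_if_{w_i}$, and Theorem 3.2 to the selected functions. These functions are among the $f_i$, so $|b_j|g(x_j)\le1$ for every $j$.

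For $\lambda\in\mathbb C^m$ put $h=\sum_i\lambda_if_i$. Then $|h|\le M\|\lambda\|_1g$ on $\Omega$. Vanishing to order $q$ at one centre imposes at most $J(q)$ independent linear conditions on $\lambda$. Hence, on a subspace of dimension at least $m/2$,

$$|(\lambda^TA)_j|=|b_jh(x_j)|\le C_12^{-q}\|\lambda\|_1\qquad\text{for all }j,$$

and so $\|\lambda^TA\|_2\le C_1m2^{-q}\|\lambda\|_2$. At least $m/2$ singular values of $A$ are therefore at most $C_1m2^{-q}$. The others are at most $m$. ∎

*Proof of Theorem 2.5.* We first check the error. A function with $w\notin W_+$ vanishes on $D$, and all functions vanish on the discarded records. For $w\in W_+$, the row $A(w,\cdot)-R(w,\cdot)$ is always a linear combination of the pivot rows of $A$. On the remaining records we thus have

$$\frac{f_w}{\operatorname{supp}_D(|f_w|)}=\sum_{w'\in P}\theta_{w'}f_{w'}+u\,R(w,\cdot)$$

for some numbers $\theta_{w'}$. Step 9 preserves the support of the sum over $P$. At termination $|R|\le\delta$, so the last term has absolute support at most $\delta U$ in each of the two databases. The error is at most $2\delta U=\varepsilon$.

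Now consider the size. Apply Lemma 3.1 to finitely many of the functions $f_w/\operatorname{supp}_D(|f_w|)$. The maximum of their absolute values has support at most $M^2$. Since $D$ is finite, such maxima approximate $u$ arbitrarily well. Hence $U\le M^2$ and $\delta\ge\varepsilon/(2M^2)$.

Suppose that $m=2C_1d(q)$ pivots have been taken. Their rows and columns form a submatrix of $A$ whose determinant is the product of the pivots. Its modulus exceeds $\delta^m$, and its entries are bounded by 1. Corollary 3.5 gives

$$\frac{\varepsilon^2}{4M^4}\le\delta^2<C_1m^22^{-q}\le4C_1^3q^{2n}2^{-q}.$$

This is false for $q=\lceil C\ln(1/\varepsilon)\rceil$ when $C$ is large enough. For that $q$ we conclude that $|P|+1\le2C_1d(q)$. The last claim follows from (2.1). ∎

## 4 Applications

**Nonlinear regression.** Let the records be $(x,y)\in[-1,1]^n\times\mathbb R$, and consider the squared error

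$$E_D(b,c)=\operatorname{supp}_D\Big(\big(Y-\sum_{j=1}^{\ell}b_j\varphi_j(c,X)\big)^2\Big).$$

Each $\varphi_j$ is an analytic family that involves at most $s$ predictors. The nonlinear parameters $c$ range over a compact subset of $\mathbb R^k$. Neither the coefficients $b\in\mathbb R^\ell$ nor the response need be bounded. Assume $s,n,k\ge1$, and put

$$r=\min\{2s,n,k\}.$$

**Theorem 4.1.** *For a fixed model of this form, every database $D$ has a reweighted subset $D'$ of $O(\log^r(1/\varepsilon))$ records such that*

$$(1-\varepsilon)E_D(b,c)\le E_{D'}(b,c)\le(1+\varepsilon)E_D(b,c)\qquad\text{for all }b,c.\tag{4.1}$$

*Proof.* Replace $y$ by the two attributes $(\eta_0,\eta_1)=(1,y)/\sqrt{1+y^2}$, and multiply the weight of the record by $1+y^2$. Consider the analytic family

$$F=(\beta_0\eta_1-\eta_0H)^2,\qquad H=\sum_{j=1}^\ell\beta_j\varphi_j(c,x),\qquad\beta\in[-1,1]^{\ell+1}.$$

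For $\beta=\theta(1,b)$ with small $\theta>0$, its support is $\theta^2E_D(b,c)$. By Theorem 2.5 it remains to show that $d(q)=O(q^r)$.

The derivatives of $F$ in $(x,\eta)$ at a given point are linear functions of $\beta_0^2$ and of the $x$-derivatives of $\beta_0H$ and $H^2$. Both of these are sums of terms in at most $\min(2s,n)$ predictors. So $J(q)=O(q^{\min(2s,n)})$. Since $F$ is a quadratic form in $\beta$, we also have $J^*(q)\le(\ell+1)^2q^k$. ∎

A minimizer of $E_{D'}$, under any constraints, is thus within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal on $D$. The two databases have the same exact fits. Letting $b$ tend to infinity along rays shows that, for each $c$, the normal matrices satisfy $(1-\varepsilon)\mathbf A\preceq\mathbf A'\preceq(1+\varepsilon)\mathbf A$. The loss of conditioning observed in [12] therefore cannot occur.

The largest model in [12] is $a+\sum_{i=1}^{78}b_ie^{c_iX_i}$. For bounded rates $c_i$ it has $r=2$, although it has 78 predictors and 78 nonlinear parameters.

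**Optimality.** The exponent $r$ cannot be lowered, even if new records and negative weights are allowed.

**Theorem 4.2.** *For all $s,n,k\ge1$ there is a model of the above form with the following property. For every $\varepsilon\le2^{-6r}$ there is an ordinary table $D$ such that any set $D'$ of points with real weights satisfying (4.1) has at least $(\lfloor r^{-1}\log_2(1/\varepsilon)\rfloor-5)^r$ points.*

*Proof.* We use the Poisson kernel

$$P(z)=\frac3{5-4\cos\pi z}=\sum_{j\in\mathbb Z}2^{-|j|}e^{i\pi jz},$$

whose values on the real line lie in $[1/3,3]$. For $c\in[-1,1]^k$ put

$$\varphi_1=\prod_{j\le\min(s,r)}P(X_j-c_j),\qquad\varphi_2=\prod_{s<j\le r}P(X_j-c_j).$$

Let $q=\lfloor r^{-1}\log_2(1/\varepsilon)\rfloor-5$. The table $D$ has $N=q^r$ records. Their first $r$ predictors run over the grid $\{2j/q-1:0\le j<q\}^r$, and all other attributes, including $Y$, are zero.

Consider the identity

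$$8\varphi_1\varphi_2=\sum_{b\in\{\pm1\}^2}b_1b_2(Y-b_1\varphi_1-b_2\varphi_2)^2.$$

Together with (4.1), it shows that the supports of $\varphi_1\varphi_2$ in $D'$ and $D$ differ by at most $\frac\varepsilon2\operatorname{supp}_D(\varphi_1^2+\varphi_2^2)\le9^r\varepsilon N$. This holds for every $c$. Take Fourier coefficients in $c_1,\dots,c_r$. Writing $e_\gamma=\exp(i\pi\sum_{j\le r}\gamma_jX_j)$, we get

$$|\operatorname{supp}_{D'}(e_\gamma)-\operatorname{supp}_D(e_\gamma)|\le2^{\|\gamma\|_1}9^r\varepsilon N\qquad(\gamma\in\mathbb Z^r).$$

For each of the two sets, form the matrix of supports of $e_{\alpha-\beta}$, where $\alpha,\beta\in\{0,\dots,q-1\}^r$. For $D$ it is $N$ times the identity. The absolute row sums of the difference are at most $(9\cdot2^{q+1})^r\varepsilon N<N$. So the matrix of $D'$ has rank $q^r$. Each point of $D'$ contributes a matrix of rank at most one. ∎

**Curve fitting with explicit constants.** For sums of exponentials in one predictor, a direct argument gives explicit constants, provided that a rough fit is available. It uses polynomial itemsets in which the response is replaced by a residual.

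**Proposition 4.3.** *Consider the real curves $h(X)=\sum_{j=1}^\ell b_je^{c_jX}$ on $[-1,1]$ with $|c_j|\le\Lambda$. Let $h_0$ be such a curve whose squared error is at most four times the infimum, and put $Z=Y-h_0(X)$. Let $q=\lfloor18\ell+51\Lambda+\ln(7/\varepsilon)\rfloor$. The supports of $Z^2$, of $ZX^j$ for $0\le j\le q$, and of $X^j$ for $0\le j\le2q$ determine the squared error of every such $h$ within a factor $1\pm\varepsilon$.*

*Proof.* Put $g=h-h_0$, $\eta=\varepsilon/7$ and $B=6\ell+17\Lambda$. Tijdeman's inequality [16] states that a sum of $m$ exponentials with rates bounded by $\Lambda$ satisfies

$$\max_{|z|\le\gamma}|g|\le\frac{\gamma^m-1}{\gamma-1}e^{(\gamma+1)\Lambda}\max_{|z|\le1}|g|\qquad(\gamma>1).$$

For $\gamma=16$ and $m=2\ell$ the factor is at most $e^B$.

We construct a real polynomial $p$ of degree at most $q$ with $|g-p|\le\eta|g|$ on $[-1,1]$. For this purpose we may assume that $\max_{|z|\le1}|g|=|g(z_0)|=1$, with $|z_0|\le1$. Write $g=QG$, where $Q$ is the monic polynomial formed from the $\nu$ zeros of $g$ in $|z|<4$. Then $|G|\le a:=e^B12^{-\nu}$ on $|z|\le16$, and $|G(z_0)|\ge5^{-\nu}$.

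The function $\ln(a/|G|)$ is nonnegative and harmonic in $|z|<4$, and at $z_0$ it is at most $B-\nu\ln(12/5)$. Hence $\nu\le1.15B$. By Harnack's inequality, $|G|\ge ae^{-3B}$ on $|z|\le1$. On that disc the Taylor polynomial of $G$ of degree $l$ has error at most $a16^{-l}$. Take $l=\lceil(3B+\ln(1/\eta))/\ln16\rceil$ and multiply by $Q$. The product $p$ has the required accuracy, and its degree is at most $3B+\ln(1/\eta)$.

Write $\|v\|^2=\operatorname{supp}_D(v^2)$. The squared error of $h$ is $\|Z-g\|^2$, and $\|g\|\le\|Z\|+\|Z-g\|\le3\|Z-g\|$. So $\|Z-p\|$ is within a factor $1\pm3\eta$ of $\|Z-g\|$, and its square is within a factor $1\pm\varepsilon$ of the squared error. Finally, $\|Z-p\|^2$ is a linear combination of the listed supports. ∎

## 5 Application to data streams

Theorem 2.5 allows weighted input, so the algorithm can be applied to its own output. Since accuracy is cheap, this can be done after every record.

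**Theorem 5.1.** *For a nonnegative analytic family, a relative $\varepsilon$-representation of every prefix of a stream can be maintained deterministically in one pass. After $N$ records it has at most $C\,d(\lceil C\ln(4N^2/\varepsilon)\rceil)$ weighted records. For the models of Theorem 4.1, $O(\log^r(N/\varepsilon))$ records suffice.*

*Proof.* Add the $i$-th record to the current summary and run `RelCross` with accuracy $\varepsilon_i=\varepsilon/(4i^2)$. By nonnegativity and induction, the support of each $f_w$ in the summary lies between $\prod_i(1-\varepsilon_i)$ and $\prod_i(1+\varepsilon_i)$ times its support in the prefix. Since $\sum_i\varepsilon_i<\varepsilon/2$, both products lie in $[1-\varepsilon,1+\varepsilon]$. The transformation in the proof of Theorem 4.1 acts on each record separately, which gives the last claim. ∎

The length of the stream need not be known in advance. All searches over the parameters are now made on tables of polylogarithmic size.

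## 6 Discussion and Future Research

We have shown that a fixed analytic model can be fitted to any database, with relative error $\varepsilon$, from a number of records polylogarithmic in $1/\varepsilon$. The exponent is bounded by the number of attributes that interact in one term of the loss.

Neither analyticity nor compactness can simply be dropped. Suppose that an ordinary table $t_1,\dots,t_N$ and nonnegative members $f_i$ of a family satisfy $\sum_{j\ne i}f_i(t_j)<f_i(t_i)/5$ for all $i$. In a relative $\frac12$-representation every weight is then below 2, and consequently no record can be omitted. This happens, for arbitrarily large $N$, in the following two cases.

- For the $C^\infty$ family $\exp(-1/|x-w|^2)$ in the plane, take the vertices $t_i$ of a sufficiently small regular polygon centred at 0, and $w_i=-t_i$.
- For the family $e^{-wx}-e^{-2wx}$ with unbounded $w\ge0$, take $t_i=L^{-i}$ and $w_i=L^i$ with $L$ large.

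The main limitation is that our constants come from compactness and Noetherianity. They are not explicit and may grow rapidly with the number of attributes. It would be useful to extend Proposition 4.3 to several predictors, and to bound the cost of steps 2 and 6 for specific models. We also do not know whether the factor $\log(N/\varepsilon)$ in Theorem 5.1 can be replaced by $\log(1/\varepsilon)$.

## A Proof of Lemma 3.1

Call a collection of functions *dominated* on a set if the conclusion of the lemma holds on that set for some $M$. This property is preserved under finite unions of collections and finite unions of sets. It is also preserved when each member is multiplied by a function whose modulus lies between two fixed positive constants.

We prove the following statement by induction on $n$. If $F$ is holomorphic near $W\times S$, where $W\subset\mathbb C^k$ and $S\subset\mathbb C^n$ are compact and $k$ is arbitrary, then $\{F(w,\cdot):w\in W\}$ is dominated on $S$. The lemma is the case $S=\overline\Omega$.

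For $n=0$ the functions are numbers, and we select one of largest modulus. Let $n\ge1$. By compactness it suffices to treat $w$ near a point $w_0$ and $x$ near a point of $S$, which we take to be 0.

*Case 1: the germ of $F(w_0,\cdot)$ at 0 is nonzero.* After a linear change of the coordinates $x=(x',x_n)$, the Weierstrass preparation theorem gives, locally,

$$F(w,x)=E(w,x)\sum_{l=0}^pA_l(w,x')x_n^l,$$

where the $A_l$ are holomorphic and $E$ and $1/E$ are bounded. We may drop $E$. Write $A=(A_0,\dots,A_p)^T$. For each $1\le m\le p+1$, the $m\times m$ minors of $(A(w_1,x'),\dots,A(w_m,x'))$ form finitely many holomorphic families in $n-1$ variables. By induction they are dominated near $x'=0$, with a constant $M_0$ common to all $m$.

Given a list $a_iF(w_i,\cdot)$, form the matrix with columns $v_i(x')=a_iA(w_i,x')$. For each $m$, choose at most $M_0$ of its $m\times m$ minors that dominate all the others of that size. Select every column occurring in a chosen minor. There are at most $M_0(p+1)^2$ such columns.

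Fix $x'$ and let $m$ be the rank of the matrix there. If $m=0$, there is nothing to prove. Otherwise, the largest chosen minor of size $m$ is nonzero, and every minor of that size is at most $M_0$ times as large. Its columns are a basis of the column space. By Cramer's rule, every $v_i(x')$ is a combination of them with coefficients of modulus at most $M_0$. Multiplying by $(1,x_n,\dots,x_n^p)$ proves domination.

*Case 2: general $w_0$.* We use a finiteness argument of the kind found in [5]. Write $F=\sum_\alpha c_\alpha(w)x^\alpha$, and let $I$ be the ideal generated by the germs of the $c_\alpha$ at $w_0$. If $I=0$, then $F=0$ locally. Otherwise, by Noetherianity, choose an irredundant set of generators $c_{\alpha_1},\dots,c_{\alpha_e}$.

Let $\mathcal O$ be the local ring of holomorphic germs at $(w_0,0)$, with maximal ideal $\mathfrak m$. We have $F\in I\mathcal O+\mathfrak m^q$ for every $q$. By Krull's intersection theorem $F\in I\mathcal O$, that is,

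$$F(w,x)=\sum_{j=1}^ec_{\alpha_j}(w)H_j(w,x).$$

Let $h_{ij}(w)$ be the coefficient of $x^{\alpha_i}$ in $H_j$. Then $\sum_j(h_{ij}-\delta_{ij})c_{\alpha_j}=0$. By irredundancy no coefficient in this relation is a unit, so $h_{ij}(w_0)=\delta_{ij}$. The germs $H_j(w_0,\cdot)$ are therefore linearly independent.

Case 1 now applies to the family $\sum_j\lambda_jH_j(w,\cdot)$ at every parameter $(w_0,\lambda)$ with $|\lambda|=1$. By compactness of the sphere, this family is dominated near $x=0$, for $w$ near $w_0$ and $|\lambda|=1$. Each $F(w,\cdot)$ is a scalar multiple of one of its members. ∎

## B Proof of Theorem 3.2

We adjoin the ratios $g_j/g_1$ as new coordinates, so that $h/g_1$ becomes a bounded function on their graph. We then show that the graph is locally a branched covering of bounded degree over a ball of fixed radius, and apply the Schwarz lemma on that ball. The use of metric entropy to find such coverings is due to Binyamini and Novikov [2].

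We need three standard facts.

- **(F1)** Consider a family of sets defined by a fixed finite system of equations and inequalities, built from polynomials and from real-analytic functions restricted to compact semialgebraic sets. The number of connected components of its members is bounded uniformly in the parameters [6, 8].
- **(F2)** If $A$ and $A'$ are complex analytic subsets of an open set, then the closure of $A\setminus A'$ in that set is analytic [4, §5].
- **(F3)** Let $Z$ be a nonempty analytic subset of pure dimension $n$ of a product of balls $Q'\times Q''$, with $Q'\subset\mathbb C^n$. Suppose that the projection $\pi:Z\to Q'$ is proper. Then there is a proper analytic subset $\sigma\subset Q'$, with nowhere dense preimage, over whose complement $\pi$ is a finite, locally biholomorphic covering. Moreover, $\pi$ maps analytic subsets of $Z$ to analytic sets of the same dimension [4, §3].

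Where $g=0$ we also have $h=0$. By symmetry, and by taking the union of $M$ sets of centres, it suffices to treat the points $x\in K$ with $g(x)=|g_1(x)|>0$. In $\mathbb C^n\times\mathbb C^M$ define

$$T=\Omega\times\{\zeta:\max_j|\zeta_j|<2\},\qquad T_0=K\times\{\zeta:\max_j|\zeta_j|\le1\},$$

$$\Gamma=\{(x,\zeta)\in T:\ g_1(x)\ne0,\ \zeta_jg_1(x)=g_j(x)\text{ for all }j\}.$$

We may assume that $\Gamma$ is nonempty. It is a complex manifold of dimension $n$. The function $\phi(x,\zeta)=h(x)/g_1(x)$ is holomorphic on $\Gamma$ and satisfies $|\phi|\le2$ there. We must show that $|\phi|=O(2^{-q})$ on $\Gamma\cap T_0$.

By (F2), the closure $Z$ of $\Gamma$ in $T$ is analytic of pure dimension $n$. The set $Z\setminus\Gamma=Z\cap\{g_1=0\}$ is analytic and nowhere dense in $Z$, so its dimension is below $n$.

The functions $g_j=a_jF(w_j,\cdot)$ depend on finitely many parameters, and we may let $w_j$ range over $\overline{\Omega^*}$. By (F1) there is a number $B$, independent of these parameters, such that the intersection of $\Gamma$ with any real affine subspace and any open ball has at most $B$ components. All constants below are likewise independent of the $a_j$ and $w_j$.

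*Step 1: for $0<\eta\le1$, the set $Z$ is covered by $O(\eta^{-2n})$ closed balls of radius $\eta$.*

This is a case of Vitushkin's bound [19], and we include the argument. Take a cubical grid in $\mathbb R^{2n+2M}$ whose cells have diameter $\eta$. Call the affine span of a face of a cell a *flat*, counting the cell itself as a face. Every projection of $\Gamma$ to $2n+1$ coordinates has measure zero. After a generic shift of the grid, therefore, no flat of codimension above $2n$ meets $\Gamma$.

For each closed cell meeting $\Gamma$, choose a face of least dimension that meets $\Gamma$, and let $L$ be its flat. The relative boundary of this face misses $\Gamma$, so its relative interior contains a whole component of $\Gamma\cap L$. Each flat is thus the span of at most $B$ chosen faces. Only $O(\eta^{-2n})$ flats of codimension at most $2n$ meet the bounded set $T$, and each face lies in boundedly many cells. Hence $O(\eta^{-2n})$ closed cells cover $\Gamma$, and they also cover $Z$.

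*Step 2: proper projections over balls of a fixed radius.*

Fix $\rho_0>0$ such that the closed $2\rho_0$-neighbourhood of $T_0$ lies in $T$. Let $a\in T_0$ and $\eta\le\min(1,\rho_0/8)$. Choose, independently and uniformly, a complex linear subspace $L\subset\mathbb C^{n+M}$ of dimension $M$ and a radius $\rho\in[\rho_0/2,\rho_0]$. Put

$$\Sigma=\{a+v:v\in L,\ |v|=\rho\}.$$

A given point $y$ can lie within $2\eta$ of $\Sigma$ only if $|y-a|\ge\rho_0/4$ and both

$$\big||y-a|-\rho\big|\le2\eta\qquad\text{and}\qquad\operatorname{dist}(y-a,L)\le2\eta.$$

These two events are independent. The first has probability $O(\eta)$. The second has probability $O(\eta^{2n})$, because $L^\perp$ has real dimension $2n$.

Sum over the midpoints of the balls from Step 1. The probability that $\Sigma$ comes within $\eta$ of $Z$ is $O(\eta)$. Fix $\eta$, once and for all, so small that this bound is below 1. For each $a$ we can then choose $L$ and $\rho$ with $\operatorname{dist}(\Sigma,Z)>\eta$.

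Let $Q'\subset L^\perp$ and $Q''\subset L$ be the open balls about 0 of radii $\eta$ and $\rho$, and put $Q=a+Q'+Q''$. The closure of $Q$ lies in $T$, and $Z$ misses $a+\overline{Q'}+\partial Q''$. The projection $\pi:Z\cap Q\to Q'$ is therefore proper.

*Step 3: the centres belonging to $a$.*

If $Z\cap Q$ is empty, no centres are needed. Otherwise apply (F3), and add to $\sigma$ the image of $(Z\setminus\Gamma)\cap Q$. The enlarged $\sigma$ is still a proper analytic subset with nowhere dense preimage. All fibres over $Q'\setminus\sigma$ now lie in $\Gamma$, so the number of sheets is some $\nu\le B$.

Choose $z_0\in Q'\setminus\sigma$ with $|z_0|<\eta/5$. As centres take the $x$-coordinates of the $\nu$ points above $z_0$. They depend on neither $h$ nor $q$.

Suppose that $h$ vanishes to order $q$ at these centres. For $z\in Q'\setminus\sigma$ let $e_j(z)$, $1\le j\le\nu$, be the elementary symmetric functions of the values of $\phi$ on $\pi^{-1}(z)$. They are holomorphic and satisfy $|e_j|\le(2B)^j$. By Riemann's extension theorem they extend to $Q'$ with the same bound.

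Near $z_0$ each sheet is holomorphic in $z$, and $g_1$ does not vanish on it. So $\phi=O(|z-z_0|^q)$ on each sheet as $z\to z_0$, and $e_j$ vanishes to order $jq$ at $z_0$. The Schwarz lemma on the ball of radius $4\eta/5$ about $z_0$ gives

$$|e_j(z)|\le(2B\,2^{-q})^j\qquad\text{for }|z|<\eta/5.$$

Numbers with elementary symmetric functions $e_j$ have modulus at most $2\max_j|e_j|^{1/j}$. Hence $|\phi|\le4B\,2^{-q}$ above all $z\notin\sigma$ with $|z|<\eta/5$. By density and continuity, the same bound holds at every point of $\Gamma$ at distance less than $\eta/5$ from $a$.

Finally, cover $T_0$ by open balls of radius $\eta/5$ about finitely many points $a\in T_0$. Their number does not depend on $g_1,\dots,g_M$, and each contributes at most $B$ centres. If $h$ vanishes to order $q$ at all of these centres, then $|\phi|\le4B\,2^{-q}$ on $\Gamma\cap T_0$. ∎
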